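# Optimal learning of quantum channels for repeated use

Claude

*Autonomous unpublished manuscript*

**Abstract.** Process tomography should produce a classical model that can stand in for an unknown quantum channel. The diamond distance certifies such a model for one use. Over $T$ uses errors can add coherently, and the known optimal tomography bounds then give a cost quadratic in $T$. We show that the true cost is linear. For channels with input dimension $d_{\rm in}$, output dimension $d_{\rm out}$ and Kraus rank at most $k$, predicting every $T$-use experiment to error $\varepsilon$ with confidence $1-\delta$ takes
$$\Theta\big(T\,d_{\rm in}(d_{\rm out}k+\log(1/\delta))/\varepsilon^{2}\big)$$
queries, with $\varepsilon$ in place of $\varepsilon^2$ when $d_{\rm out}k=d_{\rm in}$. The optimal protocol makes all its queries in parallel, and its estimate is valid for all $T$ at once. We also determine the cost of learning from Choi states. They are optimal for one use, but their cost becomes quadratic once $T$ exceeds $d_{\rm out}k/d_{\rm in}$. As an application, a Markovian open system can be predicted for time $t$ under arbitrary control after being observed for a time proportional to $t$ times its number of parameters, however strong its generator is.

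## I. Introduction

We ask how well an unknown quantum channel must be learned if the estimate is to be used many times. For a single use the cost is known. Mele and Bittel [1], and independently Chen, Yu and Zhang (see [2]), showed that $O(d_{\rm in}d_{\rm out}k/\varepsilon^2)$ queries suffice to reach diamond distance $\varepsilon$. This is optimal [2,3] unless $d_{\rm out}k=d_{\rm in}$, where the answer is $\Theta(d_{\rm in}^2/\varepsilon)$ [2,4].

The reason given in [1] for choosing the diamond distance is that the estimate should be able to take the place of the device in later experiments. However, this distance only covers experiments that call the device once, and a circuit usually calls the same gate many times. The relevant quantity is then the strategy distance [5],
$$
d_T(\Lambda,\Gamma)=\sup\ \mathrm{TV}(P_\Lambda,P_\Gamma).
$$
The supremum is over experiments that call the channel at most $T$ times, with arbitrary ancillas and arbitrary operations between calls. Here $P_\Lambda$ is the outcome distribution and $\mathrm{TV}$ is total variation distance. In particular $d_1=\frac12\|\Lambda-\Gamma\|_\diamond$.

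Two special cases are understood. For states, errors on $T$ copies add in quadrature, so tomography in fidelity [6] gives a cost linear in $T$. For unitaries, errors add linearly, but Heisenberg-limited tomography [7] compensates and the cost is again linear.

A general channel seems to have the disadvantages of both. Error correction can amplify its errors linearly even in the presence of noise [8], yet its tomography is limited to the rate $1/\varepsilon^2$. Learning to diamond distance $\varepsilon/T$ costs $\Theta(T^2d_{\rm in}d_{\rm out}k/\varepsilon^2)$ queries. This leads to our question:

> *How many queries does it take to learn a channel for $T$ uses? Is tomography of the Choi state still the best method?*

Throughout, $d_{\rm out}\ge2$ and $d_{\rm in}/d_{\rm out}\le k\le d_{\rm in}d_{\rm out}$. All implied constants are universal, and $\varepsilon_0>0$ is a sufficiently small universal constant.

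**Theorem 1.** *Let $T\ge1$, $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le1/3$. Consider the task of outputting, for an unknown channel $\Lambda$ of Kraus rank at most $k$, a channel $\widehat\Lambda$ with $d_T(\widehat\Lambda,\Lambda)\le\varepsilon$ with probability at least $1-\delta$. Its query complexity is*
$$
\Theta\!\left(\frac{T\,d_{\rm in}\big(d_{\rm out}k+\log(1/\delta)\big)}{\varepsilon^{p}}\right),
\qquad
p=\begin{cases}2,&d_{\rm out}k>d_{\rm in},\\ 1,&d_{\rm out}k=d_{\rm in}.\end{cases}
$$
*The upper bound uses parallel queries. The lower bound holds for adaptive protocols.*

The quadratic cost of Choi-state tomography cannot be removed by a better analysis. Call a protocol *product-input* if it applies each query to a separate input–reference state, chosen in advance, and then measures all systems jointly.

**Theorem 2.** *Let $d_{\rm in}\ge2$, $0<\varepsilon\le\varepsilon_0$ and $\delta=1/3$. Among product-input protocols, the query complexity of the same task is*
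$$
\Theta\!\left(\frac{T\,d_{\rm in}d_{\rm out}k+T^2d_{\rm in}^2}{\varepsilon^2}\right),
$$
*and it is attained with copies of the Choi state.*

When $d_{\rm out}k>d_{\rm in}$, Choi states are therefore optimal exactly for $T=O(d_{\rm out}k/d_{\rm in})$. For a $d$-dimensional gate with two Kraus operators, they need $\Theta(d^2T^2)$ queries at constant accuracy, while $\Theta(d^2T)$ suffice in general.

| | One use [1–3] | $T$ uses, from one-use bounds | $T$ uses, this work |
|---|---|---|---|
| Any protocol | $\Theta(P/\varepsilon^2)$ | $O(T^2P/\varepsilon^2)$ | $\Theta(TP/\varepsilon^2)$ |
| Choi states | $\Theta(P/\varepsilon^2)$ | $O(T^2P/\varepsilon^2)$ | $\Theta\big((TP+T^2d_{\rm in}^2)/\varepsilon^2\big)$ |

*Table I. Query complexity at constant confidence, for $d_{\rm out}k>d_{\rm in}\ge2$ and $P=d_{\rm in}d_{\rm out}k$.*

The idea behind the upper bound is that an error in a Stinespring isometry $V$ has two parts. The part orthogonal to the range of $V$ grows like $\sqrt T$ under repetition. Only the part inside the range can grow like $T$. We construct an estimate $\widehat V$ from $N$ queries with
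$$
\|I-\widehat V^\dagger V\|=O(d_{\rm in}d_{\rm out}k/N).
$$
Every component of the error that an experiment could amplify linearly is thus learned at the Heisenberg rate. The learner does not need to know the noise, or which error-correcting code the experiment will use.

These results concern query complexity. The probe is entangled across all queries, and we make no claim about running time.

### A. Related work

The case $T=1$ is the subject of [1–4,7,9,10], and we claim nothing new for it. In particular, [10] obtains an additive $d_{\rm in}\log(1/\delta)$ dependence for isometries and unitaries, and treats bounded Kraus rank. When $d_{\rm out}k=d_{\rm in}$, an upper bound linear in $T$ already follows from Heisenberg-limited tomography [4,10]. Our upper bound is new for $d_{\rm out}k>d_{\rm in}\ge2$, which includes all non-unitary channels from a system to itself. To our knowledge, the complexity of general channel tomography in $d_T$ has not been studied.

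Two earlier estimators are close to ours. Chen and Oufkir [3], refining [9], observed for $d_{\rm out}k$ close to $d_{\rm in}$ that the errors inside and outside the range of an isometry decay at different rates. Their bounds are in mean-square Frobenius norm, and converting them to operator norm loses powers of the dimension. The estimator of [10] has a determinantal outcome amplitude, as ours does, with guarantees in diamond distance.

Several ingredients are borrowed. The plan of purifying and then measuring covariantly follows [1,6] and uses the random purification channel [11]. Its extension beyond product states is known [2,12]. Our probe is a purification of the de Finetti state of [13], and its outcome law is Hua's Poisson kernel [14]. Lemma 6 is a finite-distance form of the two-term bounds of quantum metrology [15], for which we give a short complex-analytic proof. The dimension counting in the lower bounds follows [1,7,16].

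### B. The learning scheme and upper bound

We keep the purification step of [1] and change the input state and the measurement.

**Algorithm 1.** *Input: a query budget $N$ and a failure probability $\delta$.*

Let $k'\ge k$ be the least integer with $D:=d_{\rm out}k'\ge145\,d_{\rm in}+16\ln(2/\delta)$. Put
$$
r^2=\frac{N}{N+2d_{\rm in}D},\qquad c_n=\binom{n+d_{\rm in}D-1}{n}.
$$

1. *(Number of queries.)* Draw $n$ from $p(n)=(1-r^2)^{d_{\rm in}D}c_nr^{2n}$, conditioned on $n\le N$.
2. *(Probe.)* Let $\omega_n$ be the marginal on $(\mathbb C^{d_{\rm in}})^{\otimes n}$ of the maximally mixed state on $\mathrm{Sym}^n(\mathbb C^{d_{\rm in}}\otimes\mathbb C^D)$. Prepare $|\Omega_n\rangle=(\sqrt{\omega_n}\otimes I)\big(\sum_j|jj\rangle\big)^{\otimes n}$ and apply $\Lambda^{\otimes n}$ to the first half.
3. *(Purification.)* Apply the random purification channel, with environment $\mathbb C^{k'}$, to the $n$ output–reference pairs.
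4. *(Measurement.)* Measure $\{c_n|\Omega_W\rangle\langle\Omega_W|\,dW\}$, where $|\Omega_W\rangle=(W^{\otimes n}\otimes I)|\Omega_n\rangle$ and $dW$ is the invariant probability measure on isometries $\mathbb C^{d_{\rm in}}\to\mathbb C^{d_{\rm out}}\otimes\mathbb C^{k'}$.
5. *(Rounding.)* Among such isometries that dilate a channel of Kraus rank at most $k$, choose $\widehat V$ minimising $\|I-\widehat V^\dagger W\|$. Output its channel $\widehat\Lambda$.

The state $\omega_n$ is a mixture of $\sigma^{\otimes n}$ over random density matrices $\sigma$. Choi states correspond to fixing $\sigma=I/d_{\rm in}$. The spread in $\sigma$ makes the occupation of each input direction fluctuate in proportion to $n$ instead of $\sqrt n$, which gives the required phase sensitivity.

**Theorem 3 (Main upper bound).** *With probability at least $1-\delta$, some dilation $V$ of $\Lambda$ satisfies $\|I-\widehat V^\dagger V\|\le12\,d_{\rm in}D/N$. On this event, for all $T\ge1$,*
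$$
d_T(\widehat\Lambda,\Lambda)\le35\sqrt{T\,d_{\rm in}D/N}.
$$
*If $d_{\rm out}k=d_{\rm in}$, then also $d_T(\widehat\Lambda,\Lambda)\le192\,T\,d_{\rm in}D/N$.*

Since $D\le146\,d_{\rm out}k+16\ln(2/\delta)$, this gives the upper bound in Theorem 1.

*Proof sketch.* After step 3 the state is $|\Omega_V\rangle$ for a random dilation $V$. Averaging over $p(n)$ and ignoring a global phase, the outcome has density proportional to $|\det(I-rV^\dagger W)|^{-2D}$. Under this law,
$$
I-V^\dagger W=(1-r)(I-X)(I+rX)^{-1},
$$
where $X$ is a $d_{\rm in}\times d_{\rm in}$ corner of a Haar-random unitary of size $D$. With high probability $\|X\|\le1/2$, and $1-r\le d_{\rm in}D/N$. The Schwarz lemma then converts this bound into a bound on $d_T$. Section III has the full proof.

### C. Application: open-system dynamics

Linear scaling in $T$ allows a continuous-time limit. If the evolution is cut into steps of length $\tau$, a time horizon $t$ means $T=t/\tau$ uses. A quadratic query bound gives an observation time that diverges as $\tau\to0$. A linear bound does not.

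Let $\mathfrak L(d,\kappa,g)$ be the set of generators on $\mathbb C^d$ of the form
$$
\mathcal L(\rho)=-i[H,\rho]+\sum_{j=1}^{\kappa}\Big(L_j\rho L_j^\dagger-\tfrac12\{L_j^\dagger L_j,\rho\}\Big),
\qquad \|H\|+\sum_j\|L_j\|^2\le g .
$$
A protocol of *duration* $t$ applies finitely many channels $e^{s_i\mathcal L}$, with adaptively chosen times satisfying $\sum_is_i\le t$. It may apply arbitrary instantaneous operations in between.

**Corollary 4.** *Let $d\ge3$, $1\le\kappa\le d^2$ and $\varepsilon\le\varepsilon_0$. For every $g$, a protocol of duration $O(t\,d^2\kappa/\varepsilon^2)$ outputs, with probability at least $9/10$, a generator that predicts every protocol of duration $t$ to total variation distance $\varepsilon$. The constant does not depend on $g$. For sufficiently large $g$, duration $\Omega(t\,d^2\kappa/\varepsilon^2)$ is necessary.*

### D. Lower bounds

Section IV gives three arguments.

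The first is repetition. Running the best one-use test $T$ times shows that a $T$-use learner reaches diamond distance $O(\varepsilon/\sqrt T)$. The one-use lower bound of [2,3] then gives the dimension term for $d_{\rm out}k>d_{\rm in}$.

The second hides an unknown unitary of size $\Omega(d_{\rm in})$ inside the channel, where an error-correcting code can amplify it. The learner must estimate this unitary to accuracy $O(\varepsilon/T)$. That costs $\Omega(d_{\rm in}^2T/\varepsilon)$ queries in general and $\Omega(d_{\rm in}^2T^2/\varepsilon^2)$ with product inputs.

The third treats the failure probability. It divides the $N$ queries into nonnegative weights, one for each input direction, and bounds each weight from below.

### E. Discussion and open problems

Each further use of a classical model costs, up to a constant, one more round of optimal one-use tomography. This holds even when the later experiment is chosen after the model is known and is designed to amplify its errors.

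Theorems 1 and 2 describe two extremes of entanglement between queries. It would be useful to know the cost when inputs may be entangled only within blocks of a given size. A second question is whether a sequential learner with little quantum memory can attain Theorem 1 for noisy channels. Such a learner may have to find and refine an error-correcting code as it goes, which our parallel probe avoids.

### References

1. A. A. Mele and L. Bittel, *Optimal learning of quantum channels in diamond distance*, arXiv:2512.10214.
2. K. Chen, F. Girardi, A. Oufkir, N. Yu and Z. Zhang, *Quantum channel tomography: optimal bounds and a Heisenberg-to-classical phase transition*, arXiv:2604.17369.
3. K. Chen and A. Oufkir, *Quantum channel tomography: optimal bounds in the near-boundary regime*, arXiv:2611.03639.
4. E. He, Z. Li and Y. Yang, *Query-optimal unitary channel tomography in diamond distance with parallel access*, arXiv:2609.38145.
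5. G. Chiribella, G. M. D'Ariano and P. Perinotti, Phys. Rev. Lett. **101**, 180501 (2008); G. Gutoski, J. Math. Phys. **53**, 032202 (2012).
6. A. Pelecanos, J. Spilecki, E. Tang and J. Wright, *Mixed state tomography reduces to pure state tomography*, arXiv:2511.15806.
7. J. Haah, R. Kothari, R. O'Donnell and E. Tang, *Query-optimal estimation of unitary channels in diamond distance*, FOCS 2023.
8. S. Zhou and L. Jiang, PRX Quantum **2**, 010343 (2021).
9. S. Yoshida, J. Miyazaki and M. Murao, *Quantum advantage in storage and retrieval of isometry channels*, arXiv:2507.10784.
10. *Quantum Fourier transforms over unitary groups*, arXiv:2612.37677, Section 7.
11. E. Tang, J. Wright and M. Zhandry, *Conjugate queries can help*, arXiv:2510.07622.
12. F. Girardi, F. A. Mele and L. Lami, arXiv:2511.23451; F. Girardi, F. A. Mele, H. Zhao, M. Fanizza and L. Lami, arXiv:2512.20599; S. Yoshida, R. Niwa, T. Utsumi, R. Takagi and M. Murao, arXiv:2512.21260.
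13. M. Christandl, R. König and R. Renner, Phys. Rev. Lett. **102**, 020504 (2009).
14. L. K. Hua, *Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains* (AMS, 1963).
15. A. Fujiwara and H. Imai, J. Phys. A **41**, 255304 (2008); H. Yuan and C.-H. F. Fung, New J. Phys. **19**, 113039 (2017); S. Kurdziałek, W. Górecki, F. Albarelli and R. Demkowicz-Dobrzański, Phys. Rev. Lett. **131**, 090801 (2023).
16. J. Bavaresco, M. Murao and M. T. Quintino, J. Math. Phys. **63**, 042203 (2022).
17. B. Collins, Probab. Theory Relat. Fields **133**, 315 (2005).
18. R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).
19. A. Kontorovich, *On the tensorization of the variational distance*, Electron. Commun. Probab. **30** (2025).

---

# Supplemental Material

## II. Preliminaries and technical tools

### A. Notation

Write $a=d_{\rm in}$, $b=d_{\rm out}$, $A=\mathbb C^a$ and $B=\mathbb C^b$. The symbol $\|\cdot\|$ denotes the operator norm of a matrix or the Euclidean norm of a vector. An isometry $V:A\to B\otimes E$ dilates the channel $\Lambda_V(\rho)=\operatorname{tr}_EV\rho V^\dagger$. Its unnormalised Choi operator is $J(\Lambda_V)=\operatorname{tr}_E|V\rangle\!\rangle\langle\!\langle V|$, where $|V\rangle\!\rangle=\sum_jV|j\rangle\otimes|j\rangle$.

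Every $T$-use experiment is described by operators $F_y\ge0$ such that
$$
P_\Lambda(y)=\operatorname{tr}\big(F_y\,J(\Lambda)^{\otimes T}\big)
$$
is a probability distribution for every channel $\Lambda$ [16]. Our upper bounds use only this description, so they also cover experiments with indefinite causal order. Our lower bounds on $d_T$ use only ordinary circuits. The theorems therefore hold under either definition of $d_T$.

### B. Results used

**Fact A (Random purification [6,11]).** For all $d,k',n$ there is a channel $\mathcal P$ such that, for every pure state $\psi$ on $\mathbb C^d\otimes E$ with $E=\mathbb C^{k'}$,
$$
\mathcal P\big((\operatorname{tr}_E\psi)^{\otimes n}\big)=\mathbb E_U\,(U\psi U^\dagger)^{\otimes n},
$$
where $U$ is Haar-random on $E$. The case $k'>d$ follows from $k'=d$ by enlarging the environment and applying a random unitary.

**Fact B (Corners of random unitaries [17]).** If $D\ge2a$, an $a\times a$ corner of a Haar-random unitary of size $D$ has density proportional to $\det(I-X^\dagger X)^{D-2a}$ on $\{\|X\|<1\}$.

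**Fact C (Hayashi's measurement; see [1]).** Given $N$ copies of a unit vector $\psi\in\mathbb C^d$, Hayashi's measurement returns, up to phase, $\sqrt F\,\psi+\sqrt{1-F}\,\psi^\perp$. Here $F\sim\mathrm{Beta}(N+1,d-1)$, and $\psi^\perp$ is an independent uniformly random unit vector orthogonal to $\psi$.

**Fact D (One-use lower bound [2], [3, Corollary 1.3]).** Let $b\ge2$, $k\le ab$ and $bk>a$. For $\eta$ below a universal constant, any adaptive protocol that learns channels of Kraus rank at most $k$ to diamond distance $\eta$ with probability $2/3$ makes $\Omega(abk/\eta^2)$ queries.

### C. Experiments as polynomials

**Lemma 5.** *Fix a $T$-use experiment and an environment $E$ with $\dim(B\otimes E)\ge a$. There is a vector-valued homogeneous polynomial $\Phi$ of degree $T$ in the entries of $Z:A\to B\otimes E$ with these properties.*

1. *For every isometry $V$, $\Phi(V)$ is a unit vector, and a fixed measurement on it has outcome distribution $P_{\Lambda_V}$.*
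2. *For every $Z$, $\|\Phi(Z)\|\le\|Z\|^T$.*

*Proof.* Put $F=\sum_yF_y$ and $\Phi(Z)=(F^{1/2}\otimes I_{E^{\otimes T}})|Z\rangle\!\rangle^{\otimes T}$. The measurement $\{F^{-1/2}F_yF^{-1/2}\}$ on the support of $F$ gives the first property.

For the second, homogeneity lets us assume $\|Z\|=1$. Write $Z=V\operatorname{diag}(s)U$, with $V$ an isometry, $U$ unitary and $s\in[0,1]^a$. The polynomial $z\mapsto\Phi(V\operatorname{diag}(z)U)$ has norm one whenever all $|z_j|=1$. The maximum principle in each variable gives $\|\Phi(Z)\|\le1$. ∎

**Lemma 6 (Growth of errors).** *For isometries $V,W:A\to B\otimes E$, put $\mu=\|I-V^\dagger W\|$ and $\nu=\|V-W\|$. Then $\nu^2\le2\mu$, and*
$$
d_T(\Lambda_V,\Lambda_W)\le4\big(T\mu+\sqrt T\nu\big),\qquad d_T(\Lambda_V,\Lambda_W)\le10\sqrt{T\mu}.
$$

*Proof.* Let $\Delta=W-V$. Since $\Delta^\dagger\Delta=(I-V^\dagger W)+(I-W^\dagger V)$, we have $\nu^2\le2\mu$.

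Put $\beta=T\mu+\sqrt T\nu$. We may assume $0<\beta<1$. Because $\|V^\dagger\Delta\|=\mu$, every complex $\zeta$ satisfies
$$
\|V+\zeta\Delta\|^2\le1+2|\zeta|\mu+|\zeta|^2\nu^2 .
$$
For $|\zeta|\le1/\beta$, Lemma 5 gives
$$
\|\Phi(V+\zeta\Delta)\|\le\exp\Big(\frac{T\mu}{\beta}+\frac{T\nu^2}{2\beta^2}\Big)\le e .
$$
Apply the Schwarz lemma to $\Phi(V+\zeta\Delta)-\Phi(V)$ on this disc and set $\zeta=1$. We obtain $\|\Phi(W)-\Phi(V)\|\le(e+1)\beta$. This norm bounds the total variation distance after any measurement, which proves the first inequality.

The second is trivial if $T\mu>1$. Otherwise it follows from the first, since $4(1+\sqrt2)<10$. ∎

## III. An algorithm for learning channels for repeated use

### A. The probe and the measurement

Let $\Pi_n$ project onto $\mathrm{Sym}^n(A\otimes\mathbb C^D)$. For an $a\times a$ matrix $X$, put $h_n(X)=\operatorname{tr}\big(\Pi_n(X\otimes I_D)^{\otimes n}\big)$. The generating function for symmetric powers and the Cauchy identity read
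$$
\sum_{n\ge0}z^nh_n(X)=\det(I-zX)^{-D},\qquad h_n(X)=\sum_{\lambda\vdash n}s_\lambda(X)\,s_\lambda(I_D),\tag{1}
$$
where $s_\lambda$ is the Schur polynomial. In particular $h_n(I)=c_n$, so $p(n)$ is a probability distribution with mean $aDr^2/(1-r^2)=N/2$. The definition of the probe gives
$$
\langle\Omega_W|\Omega_V\rangle=h_n(W^\dagger V)/c_n .\tag{2}
$$

**Lemma 7.** *Step 4 is a valid measurement on the span of the vectors $|\Omega_W\rangle$. Steps 2 and 3 produce $|\Omega_V\rangle$ for a random dilation $V$ of $\Lambda$ whose law does not depend on $n$. Given $n$ and $V$, the outcome has density $|h_n(V^\dagger W)|^2/c_n$.*

*Proof.* By Schur–Weyl duality, $Z^{\otimes n}=\bigoplus_\lambda q_\lambda(Z)\otimes I$ for $Z:A\to\mathbb C^D$. Here $q_\lambda(Z)$ maps into the irreducible representation of $\mathrm U(D)$ of dimension $s_\lambda(I_D)$.

Write $W=UV$ with $U$ Haar-random in $\mathrm U(D)$. Then
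$$s_\lambda(W^\dagger V)=\operatorname{tr}\big(q_\lambda(U)^\dagger q_\lambda(V)q_\lambda(V)^\dagger\big).$$
Schur orthogonality and $q_\lambda(V)^\dagger q_\lambda(V)=I$ give
$$
\int s_\lambda(W^\dagger V)\,q_{\lambda'}(W)\,dW=\delta_{\lambda\lambda'}\,\frac{q_\lambda(V)}{s_\lambda(I_D)} .
$$
By (1), this means $\int h_n(W^\dagger V)W^{\otimes n}dW=V^{\otimes n}$. By (2), the operator $c_n\int|\Omega_W\rangle\langle\Omega_W|dW$ therefore fixes every $|\Omega_V\rangle$, so it is the identity on their span. The formula for the density also follows from (2).

Now fix a dilation $V_0$ of $\Lambda$ with environment $E=\mathbb C^{k'}$. The state after step 2 is $\operatorname{tr}_{E^{\otimes n}}|\Omega_{V_0}\rangle\langle\Omega_{V_0}|$. Since $\omega_n$ commutes with permutations, $|\Omega_{V_0}\rangle$ lies in the symmetric subspace.

Tensor powers of pure states span all operators on that subspace. Fact A thus extends by linearity to $|\Omega_{V_0}\rangle$. Step 3 consequently outputs $|\Omega_V\rangle$ with $V=(I\otimes U)V_0$ and $U$ Haar-random on $E$. ∎

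### B. Distribution of the error

**Lemma 8.** *Fix $V$, draw $n$ from $p$ without conditioning, and measure $|\Omega_V\rangle$ as in step 4. Then*
$$
\Pr\Big[\min_\theta\|I-e^{i\theta}V^\dagger W\|>3(1-r)\Big]\le\delta/2 .
$$

*Proof.* By Lemma 7, equation (1) and Parseval's identity, $W$ has density
$$
(1-r^2)^{aD}\sum_nr^{2n}|h_n(V^\dagger W)|^2=\int_0^{2\pi}\frac{(1-r^2)^{aD}}{|\det(I-re^{i\theta}V^\dagger W)|^{2D}}\,\frac{d\theta}{2\pi}.
$$
Both $dW$ and the event in question are invariant under a global phase. We may therefore use the probability density $(1-r^2)^{aD}|\det(I-rV^\dagger W)|^{-2D}$ instead.

Under $dW$, the matrix $Z=V^\dagger W$ is a corner of a Haar-random unitary. By Fact B, under the new law it has density proportional to
$$
\det(I-Z^\dagger Z)^{D-2a}\,|\det(I-rZ)|^{-2D}.
$$

Substitute $Z=(rI+X)M$ with $M=(I+rX)^{-1}$. Direct calculation gives
$$
I-Z^\dagger Z=(1-r^2)M^\dagger(I-X^\dagger X)M,\qquad I-rZ=(1-r^2)M .
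$$
The substitution is a bijection of the open unit ball, with inverse obtained by replacing $r$ by $-r$. Differentiating the second identity gives $dZ=(1-r^2)M\,dX\,M$, so its real Jacobian is proportional to $|\det M|^{4a}$.

The total power of $|\det M|$ in the density of $X$ is
$$2(D-2a)-2D+4a=0.$$
Hence $X$ has density proportional to $\det(I-X^\dagger X)^{D-2a}$. It is exactly a corner of a Haar-random unitary.

Since $I-Z=(1-r)(I-X)M$, the bound $\|X\|\le1/2$ implies $\|I-Z\|\le3(1-r)$. It remains to control $\|X\|$.

Take a $1/4$-net of the unit sphere of $\mathbb C^a$ with at most $9^{2a}$ points. Then $\|X\|\le2\max|u^\dagger Xv|$, with $u,v$ ranging over the net [18]. Each $|u^\dagger Xv|^2$ has law $\mathrm{Beta}(1,D-1)$. Therefore
$$
\Pr\big[\|X\|>1/2\big]\le9^{4a}(15/16)^{D-1}\le e^{9a-(D-1)/16}\le\delta/2 ,
$$
by the choice of $D$. ∎

### C. Proof of Theorem 3

By Markov's inequality, $n\le N$ has probability at least $1/2$ under $p$. Conditioning on this event at most doubles the failure probability in Lemma 8. Also $r=(1+2aD/N)^{-1/2}\ge1-aD/N$.

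Absorb the phase into $V$. With probability at least $1-\delta$, some dilation $V$ of $\Lambda$ then satisfies
$$
\|I-V^\dagger W\|\le\mu:=3aD/N .
$$
This $V$ is a candidate in step 5, where the set of candidates is compact. Thus $\|I-\widehat V^\dagger W\|\le\mu$ as well. We have the identity
$$
I-\widehat V^\dagger V=(I-\widehat V^\dagger W)+(I-W^\dagger V)-(\widehat V-W)^\dagger(V-W).
$$
By Lemma 6, each factor in the last term has norm at most $\sqrt{2\mu}$. Hence $\|I-\widehat V^\dagger V\|\le4\mu$, and
$$d_T(\widehat\Lambda,\Lambda)\le10\sqrt{4T\mu}\le35\sqrt{TaD/N}.$$

Now suppose $bk=a$. We can write $V=(I\otimes S)U$ and $\widehat V=(I\otimes\widehat S)\widehat U$, where $U,\widehat U:A\to B\otimes\mathbb C^k$ are unitary and $S,\widehat S:\mathbb C^k\to\mathbb C^{k'}$ are isometries. The contraction $K=\widehat S^\dagger S$ satisfies
$$\|\widehat U-(I\otimes K)U\|=\|I-\widehat V^\dagger V\|\le4\mu.$$
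Its singular values are therefore at least $1-4\mu$, so its unitary polar factor $K_0$ satisfies $\|K-K_0\|\le4\mu$.

The dilations $\widehat U$ and $(I\otimes K_0)U$ are thus within $8\mu$ of each other. The first bound of Lemma 6 gives $d_T\le64T\mu=192\,TaD/N$. ∎

### D. Learning from Choi states

We prove the upper bound in Theorem 2. As in [1], purify $N$ Choi states with environment $\mathbb C^k$. This gives $N$ copies of $|V\rangle\!\rangle/\sqrt a$ for a random dilation $V$. Apply Hayashi's measurement.

By Fact C, the outcome, viewed as a $bk\times a$ matrix, is a scalar multiple of
$$
Y=V+\Delta,\qquad \Delta=\frac{\sqrt a}{\chi}\Big(G-\frac{\operatorname{tr}V^\dagger G}{a}\,V\Big).
$$
Here $G$ has independent standard complex Gaussian entries, and $\chi^2\sim\mathrm{Gamma}(N+1)$ is independent of $G$. Indeed, the matrix in parentheses is a standard Gaussian vector orthogonal to $V$, with squared length distributed as $\mathrm{Gamma}(abk-1)$.

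The matrix $V^\dagger G$ is an $a\times a$ Gaussian matrix, and $bk\ge a$. Standard Gaussian norm bounds [18] show that, for a universal $C$ and with probability at least $2/3$,
$$
\|\Delta\|\le x:=C\sqrt{abk/N},\qquad \|V^\dagger\Delta\|\le y:=Ca/\sqrt N\le x .
$$

Output the channel of the polar factor $W=Y(Y^\dagger Y)^{-1/2}$. It does not depend on the unknown scalar. For $N$ at least a large multiple of $abk$, we have $\|Y^\dagger Y-I\|\le2y+x^2\le1/2$, and so $\|(Y^\dagger Y)^{-1/2}-I\|\le2y+x^2$. It follows that
$$\|I-V^\dagger W\|=O(y+x^2),\qquad \|V-W\|=O(x).$$
Lemma 6 gives $d_T=O(Ty+Tx^2+\sqrt Tx)$. This is at most $\varepsilon$ for some $N=O\big((Tabk+T^2a^2)/\varepsilon^2\big)$. ∎

### E. Application: learning a generator

We prove the upper bound in Corollary 4. We will use the following tail bound twice. Suppose a sequence of events has conditional probabilities that always sum to at most $\nu$. The number $Q$ of events that occur satisfies $\mathbb E\,2^Q\le e^\nu$, so
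$$
\Pr[Q>2\nu]\le(e/4)^\nu.\tag{3}
$$

For a small step $\tau$, let $\Lambda_{\mathcal L}$ be the channel with Kraus operators
$$e^{-i\tau H}\Big(I-\tau\sum_jL_j^\dagger L_j\Big)^{1/2},\quad \sqrt\tau L_1,\ \dots,\ \sqrt\tau L_\kappa.$$
It has Kraus rank at most $\kappa+1$. Both $\Lambda_{\mathcal L}$ and $e^{\tau\mathcal L}$ equal $\mathrm{id}+\tau\mathcal L+O(g^2\tau^2)$ in diamond norm.

Put $T=\lceil2t/\tau\rceil$. By Theorem 3, $N=O(Td^2\kappa/\varepsilon^2)$ queries learn $\Lambda_{\mathcal L}$ to within $\varepsilon/4$ in $d_T$, with probability $19/20$. Run this protocol on $e^{\tau\mathcal L}$ instead. Its duration is $N\tau=O(td^2\kappa/\varepsilon^2)$, and its output law changes by $O(Ng^2\tau^2)$, which tends to zero with $\tau$.

Output any $\widehat{\mathcal L}\in\mathfrak L(d,\kappa,g)$ for which $\Lambda_{\widehat{\mathcal L}}$ is within $\varepsilon/4$ of the estimate. For small $\tau$, with probability at least $9/10$ such a generator exists and $d_T(\Lambda_{\widehat{\mathcal L}},\Lambda_{\mathcal L})\le\varepsilon/2$.

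Now take any protocol of duration $t$, and cut its evolutions into pieces of length $s\le\tau$. Replace each piece by one use of $\Lambda_{\mathcal L}$ with probability $s/\tau$, and by the identity otherwise. Each replacement has error $O(g^2s\tau)$, so the total error is $O(g^2t\tau)$. By (3), more than $T$ uses occur with probability at most $(e/4)^{t/\tau}$.

The protocol is thus approximated by a $T$-use experiment, with an error that tends to zero uniformly over protocols and generators. Choosing $\tau$ to make this error at most $\varepsilon/4$ completes the proof. ∎

## IV. Lower bounds for learning channels for repeated use

### A. Repetition of a one-use test

The next lemma is a special case of [19], up to the constant. We include a proof.

**Lemma 9.** *If $\mathrm{TV}(P,Q)=\Delta$, then $\mathrm{TV}(P^{\otimes T},Q^{\otimes T})\ge\frac15\min\{1,\sqrt T\Delta\}$. In particular,*
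$$d_T\ge\tfrac15\min\{1,\sqrt T\,d_1\}.$$

*Proof.* Assume $\Delta>0$, and coarse-grain to coins with biases $p,q$ satisfying $p-q=\Delta$. Put $u=\min\{1,\sqrt T\Delta\}$ and $\lambda=u/(T\Delta)\le1/\sqrt T$. At frequency $\lambda$, the number of heads has characteristic function $\varphi(p)^T$, where $\varphi(p)=1+p(e^{i\lambda}-1)$.

We have $|\varphi|^2\ge1-\lambda^2/4$, so $|\varphi|^T\ge\sqrt3/2$. Moreover,
$$\frac{d}{dp}\arg\varphi=\frac{\sin\lambda}{|\varphi|^2}\in\big[0.84\lambda,\ \tfrac43\lambda\big].$$
The arguments of $\varphi(p)^T$ and $\varphi(q)^T$ therefore differ by some $\alpha\in[0.84u,\frac43u]$. Hence
$$2\,\mathrm{TV}\ge|\varphi(p)^T-\varphi(q)^T|\ge\sqrt3\sin(\alpha/2)\ge\tfrac25u.\qquad∎$$

An estimate with $d_T\le\varepsilon<1/5$ thus has $d_1\le5\varepsilon/\sqrt T$. Fact D gives
$$
N=\Omega(Tabk/\varepsilon^2)\qquad\text{when }bk>a.\tag{4}
$$

### B. A unitary hidden inside the channel

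Assume $a\ge2$. Let $b_0=\min\{a,b\}$ and $k_0=\lfloor a/b_0\rfloor\le k$. Identify $A$ with a subspace of $B\otimes\mathbb C^k$ containing $\mathbb C^{b_0}\otimes\mathbb C^{k_0}$, and let $V_0$ be the inclusion. Set
$$
\mathcal S=\operatorname{span}\{|1\rangle,\dots,|b_0-1\rangle\}\otimes\mathbb C^{k_0},\qquad m=\dim\mathcal S\ge a/4 .
$$
For a unitary $U$ on $\mathcal S$, let $\Gamma_U$ be the channel dilated by $V_0(U\oplus I)$. It has Kraus rank at most $k$.

**Lemma 10.** $d_T(\Gamma_U,\Gamma_{U'})\ge\frac14\min\{1,T\|U-U'\|\}$.

*Proof.* Applying $U'^\dagger\oplus I$ before each query reduces to $U'=I$, and we may assume $U\neq I$. Let $v=\sum_ev_e\otimes|e\rangle$ be a unit eigenvector of $U$ whose eigenvalue $e^{i\theta}$ is farthest from $1$. Then $\|U-I\|\le|\theta|\le\pi$, and each $v_e$ is orthogonal to $|0\rangle$.

Using an ancilla $B'\simeq B$, encode a qubit as
$$
|0_L\rangle=\sum_e|0\rangle_B|e\rangle|v_e\rangle_{B'},\qquad |1_L\rangle=\sum_e|v_e\rangle_B|e\rangle|0\rangle_{B'} .
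$$
The dilation acts on this code as $\operatorname{diag}(1,e^{i\theta})$.

After the query, decode $BB'$ into a qubit and a copy of $B$. Use the isometry sending $|0\rangle|x\rangle\mapsto|0\rangle|x\rangle$ and $|x\rangle|0\rangle\mapsto|1\rangle|x\rangle$ for $x\perp|0\rangle$. The remaining systems, including the environment, are left in the state $v$ whatever the logical state was. One query thus implements the phase gate exactly under $\Gamma_U$, and the identity under $\Gamma_I$.

Apply this procedure $j=\min\{T,\lfloor\pi/|\theta|\rfloor\}$ times to $|+\rangle$. The two resulting states have trace distance
$$\sin(j|\theta|/2)\ge\min\{T|\theta|/\pi,\ 1/2\}.\qquad∎$$

Put $\xi=8\varepsilon/T$. If $\|U-U'\|>\xi$, Lemma 10 gives $d_T(\Gamma_U,\Gamma_{U'})>2\varepsilon$. A learner therefore identifies the members of any family with these pairwise distances.

**Lemma 11.**

1. *For $0<\eta\le1/4$, there are at least $(\eta/2\xi)^{m^2}$ unitaries on $\mathcal S$ within $\eta$ of $I$, at pairwise distances greater than $\xi$.*
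2. *Suppose $M$ unit vectors lie within distance $\alpha$ of a subspace of dimension $K$. Any measurement identifies a uniformly chosen one with probability at most $(\sqrt{K/M}+\alpha)^2$.*

*Proof.* By comparing volumes, the ball $\|H\|\le\eta$ of Hermitian matrices contains at least $(\eta/2\xi)^{m^2}$ points at pairwise distances greater than $2\xi$. On this ball the exponential series gives
$$\|e^{iH}-e^{iH'}\|\ge(2-e^\eta)\|H-H'\|\ge\tfrac12\|H-H'\|.$$
This proves the first statement.

For the second, let $\Pi$ project onto the subspace and let $\{M_x\}$ be the measurement. Then $\|M_x^{1/2}\psi_x\|\le\sqrt{\operatorname{tr}\Pi M_x}+\alpha$. Apply Minkowski's inequality and $\sum_x\operatorname{tr}\Pi M_x=K$. ∎

We also use a dimension count. The values of a vector-valued polynomial of degree at most $\ell$ in $m^2$ variables span a space of dimension at most
$$
\binom{\ell+m^2}{m^2}\le\big(e(1+\ell/m^2)\big)^{m^2}.\tag{5}
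$$

**Proposition 12.** *For $a\ge2$, every learner needs $N=\Omega(Ta^2/\varepsilon)$ queries. Every product-input learner needs $N=\Omega(T^2a^2/\varepsilon^2)$.*

*Proof.* For the first claim, take the family of Lemma 11 with $\eta=1/4$. By Lemma 5, the learner's final vector is a polynomial of degree at most $N$ in $U$. Lemma 11 with $\alpha=0$ and equation (5) give
$$e(1+N/m^2)\ge\frac23\cdot\frac{T}{64\varepsilon}.$$
For $\varepsilon\le\varepsilon_0$, this is the claimed bound.

For the second claim, take $\eta=200\xi\le1/4$, so the family has size $M\ge100^{m^2}$. Fix the learner's randomness, purify its inputs to unit vectors $\sigma_1,\dots,\sigma_N$, and give it the environments. Put $\Delta=(U-I)\oplus0$. Up to a scalar and a fixed isometry, the final state is
$$
\Psi(\Delta)=\bigotimes_{i=1}^N\frac{(I+\Delta)\sigma_i}{\langle\sigma_i,(I+\Delta)\sigma_i\rangle}.
$$
This expression is holomorphic for $\|\Delta\|<1$. For $\|\Delta\|\le1/2$, the $i$th factor is $\sigma_i$ plus an orthogonal vector of norm at most $2\|\Delta\|$. Hence
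$$1\le\|\Psi(\Delta)\|\le e^{2N\|\Delta\|^2}.$$

Let $\|\Delta\|\le\eta$. Cauchy's estimate for $\zeta\mapsto\Psi(\zeta\Delta)$ on $|\zeta|=2$ bounds the Taylor term of degree $j$ by $2^{-j}e^{8N\eta^2}$. Truncating at degree $\ell=\lceil12N\eta^2\rceil+4$ leaves an error of at most $1/16$. All the normalised final states are thus within $1/16$ of one subspace, whose dimension $K$ obeys (5).

By Lemma 11, success probability $2/3$ requires $K\ge M/2\ge50^{m^2}$. Equation (5) then gives $\ell\ge17m^2$. Therefore $N\ge m^2/\eta^2=\Omega(T^2a^2/\varepsilon^2)$. ∎

Proposition 12 and (4) prove the lower bound in Theorem 2. When $bk=a$, equation (4) is not needed, because $Tabk\le T^2a^2$.

### C. Dependence on the failure probability

**Proposition 13.** *For $\delta\le1/16$, every learner needs $N=\Omega(Ta\log(1/\delta)/\varepsilon^p)$ queries, with $p$ as in Theorem 1.*

*Proof.* Fix an isometry $V_0:A\to B\otimes\mathbb C^k$ and an orthonormal basis $e_1,\dots,e_a$, both to be chosen below. Consider the $N$-use experiment that runs the learner and tests whether $d_T(\widehat\Lambda,\Lambda_{V_0})\le\varepsilon$. Let $\Phi$ be its polynomial.

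If $d_T(\Lambda_V,\Lambda_{V_0})>2\varepsilon$, this test separates the two channels with both error probabilities at most $\delta$. Therefore
$$
|\langle\Phi(V_0),\Phi(V)\rangle|\le2\sqrt\delta .\tag{6}
$$

Define
$$
g_j(z)=\big\langle\Phi(V_0),\Phi\big(V_0(I+(z-1)e_je_j^\dagger)\big)\big\rangle,\qquad n_j=\operatorname{Re}g_j'(1).
$$
Since $g_j(1)=1$, the weight $n_j$ is the derivative of $\log|g_j(\rho)|$ at $\rho=1$. By Lemma 5, $|g_j|\le1$ on the unit disc, so $n_j\ge0$. Differentiating $\Phi(zV_0)=z^N\Phi(V_0)$ gives
$$
\sum_{j=1}^an_j=N .\tag{7}
$$

*Case $bk>a$.* Let $V_0$ send the $e_j$ to distinct product basis vectors, with $V_0e_1=|0\rangle_B|0\rangle_E$ and with $\phi=|1\rangle_B|0\rangle_E$ unused. For $|z|^2+|w|^2=1$, let $V$ agree with $V_0$ except that $Ve_j=zV_0e_j+w\phi$.

We claim $d_1(\Lambda_V,\Lambda_{V_0})\ge|w|/2$. For $j=1$, compare the two outputs on $e_1$. For $j\ne1$, the matrix element $\langle1|\Lambda_V(e_je_1^\dagger)|0\rangle$ equals $w$, while it vanishes for $V_0$.

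By Lemma 9, inequality (6) applies when $|w|=w_0:=21\varepsilon/\sqrt T$. The overlap in (6) is a polynomial in $z$ and $w$, and averaging over the phase of $w$ sets $w=0$. Thus $|g_j|\le2\sqrt\delta$ on the circle $|z|^2=1-w_0^2$.

Hadamard's three-circles theorem now gives, for $\sqrt{1-w_0^2}\le\rho\le1$,
$$
|g_j(\rho)|\le\rho^q,\qquad q=\frac{\log(1/4\delta)}{-\log(1-w_0^2)} .
$$
Hence $n_j\ge q=\Omega(T\log(1/\delta)/\varepsilon^2)$ for every $j$. Equation (7) finishes this case.

*Case $bk=a$.* Use $V_0$ from Section IV B, with $e_1,\dots,e_m$ spanning $\mathcal S$. Put $\theta_0=13\varepsilon/T$. For $j\le m$, Lemma 10 and (6) give $|g_j(e^{i\theta})|\le2\sqrt\delta$ whenever $\theta_0\le|\theta|\le\pi$.

Since $\log|g_j|$ is subharmonic and nonpositive,
$$
\log|g_j(\rho)|\le\log(2\sqrt\delta)\int_{\theta_0\le|\theta|\le\pi}\frac{1-\rho^2}{|e^{i\theta}-\rho|^2}\,\frac{d\theta}{2\pi}.
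$$
Divide by $1-\rho$ and let $\rho\uparrow1$. This gives
$$
n_j\ge\frac{\cot(\theta_0/2)}{2\pi}\log\frac1{4\delta}=\Omega\big(T\log(1/\delta)/\varepsilon\big).
$$
There are $m\ge a/4$ such indices, and the other weights are nonnegative. Equation (7) finishes the proof. ∎

*Proof of the lower bound in Theorem 1.* The term $Tabk/\varepsilon^p$ is (4) when $bk>a$, and Proposition 12 when $bk=a$. The term $Ta\log(1/\delta)/\varepsilon^p$ is Proposition 13 when $\delta\le1/16$, and is absorbed by the first term otherwise. The larger of the two terms is at least half their sum. ∎

### D. Lower bound for learning a generator

We prove the lower bound in Corollary 4. Write $\mathbb C^d=A\oplus B$, with $a=\lfloor(d-1)/2\rfloor$ and $b=d-a$, and let $k=\min\{\kappa,ab\}$. Then $bk>a$ and $abk=\Omega(d^2\kappa)$.

Let $\Lambda$ be a channel from $A$ to $B$ with Kraus operators $K_1,\dots,K_k$, extended by zero on $B$. Define $\mathcal L_\Lambda$ by $H=0$ and $L_j=\sqrt\gamma K_j$. It belongs to $\mathfrak L(d,\kappa,g)$ when $g\ge\gamma k$. With $P_A,P_B$ the two projectors,
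$$
e^{s\mathcal L_\Lambda}(\rho)=G_s\rho G_s+(1-e^{-\gamma s})\,\Lambda(P_A\rho P_A),\qquad G_s=e^{-\gamma s/2}P_A+P_B .
$$
This channel can be simulated by a two-outcome measurement followed, with probability at most $\gamma s$, by one query to $\Lambda$.

Choose $\gamma$ so that $\gamma t$ is a large integer. By (3), a learner of duration $t'$ can be simulated with at most $2\gamma(t+t')$ queries, except with probability $1/10$.

An experiment of duration $t$ can perform $\gamma t$ independent trials of length $1/\gamma$. On an optimal input, each trial separates $\mathcal L_\Lambda$ from $\mathcal L_\Gamma$ by $(1-e^{-1})\,d_1(\Lambda,\Gamma)$ in total variation distance.

Given the learner's output, choose $\Gamma$ of Kraus rank at most $k$ such that $\mathcal L_\Gamma$ agrees with that output to within $\varepsilon$ on all protocols of duration $t$. When the learner succeeds, such a $\Gamma$ exists, and Lemma 9 gives $d_1(\Gamma,\Lambda)=O(\varepsilon/\sqrt{\gamma t})$. Fact D now yields
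$$2\gamma(t+t')=\Omega(\gamma t\,abk/\varepsilon^2).$$
For $\varepsilon\le\varepsilon_0$, it follows that $t'=\Omega(t\,d^2\kappa/\varepsilon^2)$. ∎
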